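# NEAR-MINIMAX ESTIMATION OF GEODESIC DISTANCES AND PARALLEL TRANSPORT FOR DENSELY OBSERVED FUNCTIONAL DATA ON A CLOSED MANIFOLD

Claude

*Autonomous unpublished manuscript*

*Abstract:* Manifold learning for functional data usually starts by smoothing each curve, and its error bounds inherit the smoothing error. We show that this loss can be avoided. Suppose that $n$ curves of Hölder smoothness $s$ fill an unknown closed $d$-dimensional $C^k$ submanifold of $L^2([0,1])$ at resolution $h_n$, where $k\ge2$ and the regularity parameters are known. Each curve is measured at $J\gg\log n$ random times, with errors of bounded variance. We estimate all geodesic distances between the curves with an error of order

$$\Big(\frac{\log n}{J}\Big)^{1/2}+h_n^k+\Big(\frac{\log^2n}{nJ}\Big)^{4(k-1)/(4k+2d-1+k/s)}.$$

Over such configurations, this rate is minimax up to the logarithm in the last term. For independent curves with a density bounded below, $h_n\asymp(\log n/n)^{1/d}$, and the optimality statement holds whenever the middle term does not dominate. The last term is absorbed by the others when $s\geq2$, but can dominate for rougher curves. We also obtain upper and lower bounds, matching in the same sense, for tangent spaces and for parallel transport along geodesics shorter than a fixed constant.

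*Key words and phrases:* Geodesic distance, manifold learning, measurement error, minimax rate, quadratic functional.

## 1. Introduction

Many methods of nonlinear dimension reduction rest on estimates of intrinsic geometry. Isomap (Tenenbaum, De Silva and Langford (2000)) uses geodesic distances, vector diffusion maps (Singer and Wu (2012)) use parallel transport, and parallel transport unfolding (Budninskiy et al. (2019)) uses both. For $n$ error-free points on a $d$-dimensional $C^k$ submanifold of a Euclidean space, Aamari and Levrard (2019) estimate tangent spaces at the rate $(\log n/n)^{(k-1)/d}$. Arias-Castro and Chau (2020) give the minimax rate for distances under a fixed design when $k=2$. Aamari, Berenfeld and Levrard (2023) obtain the relative error $(\log n/n)^{k/d}$ by bounding it by the Hausdorff error of a manifold estimator. For noisy Euclidean data, García Trillos, Sanz-Alonso and Yang (2019) and Shen et al. (2025) study the benefit of local averaging.

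Functional data on an unknown manifold (Chen and Müller (2012); Lin and Yao (2021)) are different, because the ambient space is infinite dimensional and each curve is seen through only $J$ noisy values. The closest work to ours is Tan, Zang and Yin (2024), who smooth each curve and apply functional parallel transport unfolding (FPTU). For twice differentiable curves, their Theorem 1 bounds the error of transport over a distance $h_g$ by $O_p(h_{\rm PCA}+h_g^3)$, where $h_{\rm PCA}\gtrsim J^{-2/5}+n^{-1/(d+2)}$. Their bound for the length of a path with $m$ edges contains $m^2(h_{\rm PCA}+h_g^3)$. For curves a fixed distance apart, $m\gtrsim1/h_g$, so this bound is no smaller in order than

$$h_{\rm PCA}^{1/3}\gtrsim J^{-2/15}+n^{-1/(3d+6)}.\tag{1.1}$$

Tan, Jian and Zang (2026) prove consistency for the related Fermat distances, again after individual smoothing, when $J$ grows at least as a power of $n$.

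We improve both parts of that theorem on manifolds without boundary, using different estimators. For independent curves with a density bounded below and two bounded derivatives, and for $J\gg\log n$, we replace (1.1) with

$$(\log n/J)^{1/2}+(\log n/n)^{k/d},\tag{1.2}$$

simultaneously for all pairs. The first term is unavoidable even when the manifold is known, and the second is the error-free bound quoted above. We also determine the exact smoothness of the curves below which (1.2) can fail, and the rate that then takes its place. These results do not follow from a Hausdorff plug-in bound: for some $(n,J)$, locating the manifold is polynomially harder than estimating its distances.

Our method reduces the problem to estimating the energy of a prescribed path, which is a quadratic functional. Several ingredients are borrowed. Debiasing quadratic functionals by sample splitting goes back to Bickel and Ritov (1988), and pairing fine with coarse resolutions resembles the truncation in Robins et al. (2008). The gain from integrating over a lower-dimensional set is studied in regression by Chen and Gao (2025). The median device is due to Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016).

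Section 2 describes the model and the estimators. Section 3 states the upper and lower bounds, and Section 4 discusses their limitations. The proofs are in the Supplementary Material, which follows Section 4.

## 2. Estimation on a Functional Manifold

### 2.1. Model and data

Let $H=L^2([0,1])$, with norm $\|\cdot\|$. The curves $X_1,\ldots,X_n$, $n\geq3$, lie on an unknown $d$-dimensional $C^k$ submanifold $\mathcal M\subset H$ with geodesic distance $d_g$. We observe $(T_{i,j},Y_{i,j})$, where

$$Y_{i,j}=X_i(T_{i,j})+\epsilon_{i,j},\qquad i=1,\ldots,n;\ j=1,\ldots,J.\tag{2.1}$$

The smoothness $s$ of the curves, the resolution $h_n$, and the constants $L$ and $c_0$ are defined in Section 3. The tolerances $\tau,\eta$ and the other tuning parameters $r,A,\kappa_0,K$ are given in Section 2.5. If any step below is undefined, all estimates are set to zero.

Put $\delta=(\log n/J)^{1/2}$, $M=\lceil\log_2(1/\tau)\rceil$, and $B=2K(M+2)$. Divide $[0,1]$ into $q=\lceil1/\delta\rceil$ equal bins. We allocate the observations of each curve, in the order of their indices, to $K$ pilot blocks and $B$ main blocks. A block receives $m$ observations from every bin, where $m=\lfloor J/(4LqK)\rfloor$ for a pilot block and $m=\lfloor J/(4LqB)\rfloor$ for a main block. The main blocks form $M+2$ *rounds*, each with $K$ pairs of blocks.

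Let $V_p$ be the space of piecewise polynomials of degree less than $s$ on $p$ equal intervals, with orthogonal projector $\Pi_p$. A block defines $Z_i\in V_p$ through

$$\langle Z_i,f\rangle=\frac1{qm}\sum_{j\text{ in the block}}Y_{i,j}f(T_{i,j}),\qquad f\in V_p.\tag{2.2}$$

The *median* of $K$ points in a normed space is the one among them that centers the smallest ball containing more than half of the points.

### 2.2. Local coordinates and pooled smoothing

Let $p_0=\max\{d,\lceil(2L/r^2)^{1/s}\rceil\}$, which does not grow with the sample. Define $\tilde X_i$ as the median of the $K$ pilot versions of $Z_i$ with $p=p_0$. For each $i$, let $E=E_i$ be a $d$-dimensional subspace of $V_{p_0}$ that minimizes

$$\max\{\operatorname{dist}(\tilde X_j-\tilde X_i,E):\|\tilde X_j-\tilde X_i\|\le r\}.$$

We identify $E$ with $\mathbb R^d$, and write $|\cdot|$ for its norm, $P_E$ for its projector, and $\Omega_a$ for its centered ball of radius $ar$. *Chart $i$* is the map $u(x)=P_E(x-\tilde X_i)$. In this chart, each $j$ with $\|\tilde X_j-\tilde X_i\|\le20r$ has the estimated coordinates $\hat U_j=u(\tilde X_j)$.

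For a bandwidth $b\le r$, tile $\mathbb R^d$ by cubes of side $\kappa_0b$. From each cube in $\Omega_{15}$, retain exactly $n_b=\lceil c_0n(\kappa_0b/4)^d\rceil$ of the $\hat U_j$. Let $\mathcal K$ be a smooth density supported in the unit ball, and let $\mathbf m(y)$ be the vector of monomials of degree less than $k$. For $v\in\Omega_{12}$ and $y_j=(\hat U_j-v)/b$, the local polynomial weights and the pooled smoother are

$$w_j^b(v)=\mathbf m(0)^T\Big\{\sum_l\mathbf m(y_l)\mathbf m(y_l)^T\mathcal K(y_l)\Big\}^{-1}\mathbf m(y_j)\mathcal K(y_j),\qquad \hat S_b(v)=\sum_jw_j^b(v)Z_j,$$

where the sums run over the retained indices. The target of $\hat S_b$ is the local inverse $F$ of $u|_{\mathcal M}$.

### 2.3. Geodesic distance

**Energy of a path.** Call $\gamma:[0,\ell]\to\Omega_{10}$ *admissible* if $\ell\le r$, $\gamma'$ is $A$-Lipschitz, and $|\gamma'-e|\le1/2$ for some unit vector $e$. For $H$-valued maps $G_1$ and $G_2$, put

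$$[G_1,G_2]=\int_0^\ell\langle(G_1\circ\gamma)',(G_2\circ\gamma)'\rangle\,dt.$$

The energy of $\gamma$ is $\mathcal E(\gamma)=[F,F]$. Set

$$h=\tau^{1/(2k-2)},\qquad p=\lceil h^{-k/s}\rceil,\qquad a_l=2^lh,\qquad b_l=\max(2^{-l}h,\tau^{1/k}).$$

Let $\Lambda=0$ if $k=2$; otherwise, let $\Lambda$ be the largest $l$ with $a_l\le r$. A pair of blocks gives two copies, $\hat S_b$ and $\hat S_b^\dagger$, of the smoother. With $\hat\Delta_l=\hat S_{a_l}-\hat S_{a_{l+1}}$ for $l<\Lambda$ and $\hat\Delta_\Lambda=\hat S_{a_\Lambda}$, define

$$\tilde{\mathcal E}(\gamma)=2\sum_{l=0}^\Lambda[\hat\Delta_l,\hat S^\dagger_{b_l}]-[\hat S_h,\hat S_h^\dagger].\tag{2.3}$$

For $k=2$, this is simply $[\hat S_h,\hat S_h^\dagger]$. We denote by $\hat{\mathcal E}(\gamma)$ the median of (2.3) over the $K$ pairs of a round.

**Short distances.** Let $u_0,u_1\in\Omega_2$, with $0<\ell=|u_1-u_0|\le r$. Let $\mathcal C$ be the convex set of paths on $[0,\ell]$ from $u_0$ to $u_1$ with an $A$-Lipschitz derivative. Starting from the straight segment, we update the path $M$ times, using a fresh round each time.

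To describe an update, let $\zeta=\tau^{1/2}$, and let $e_1,\ldots,e_d$ be the coordinate vectors. Define a symmetric matrix $\hat g(v)$ by

$$e^T\hat g(v)e=\zeta^{-1}\hat{\mathcal E}(t\mapsto v+te,\ 0\le t\le\zeta),$$

for $e=e_a$ and for $e=(e_a+e_{a'})/\sqrt2$ with $a<a'$. For the current path $\gamma$, compute

$$\hat W(t)=2\hat g(\gamma(t))\gamma'(t)-\frac1\zeta\sum_{a=1}^d\big\{\hat{\mathcal E}(\gamma|_{[0,t]}+\zeta e_a)-\hat{\mathcal E}(\gamma|_{[0,t]})\big\}e_a$$

at the multiples of $\zeta$ in $[0,\ell]$, and extend it as a step function. The next path minimizes

$$\hat Q(\tilde\gamma)=\int_0^\ell\{\hat W^T(\tilde\gamma'-\gamma')+|\tilde\gamma'-\gamma'|^2\}\,dt\tag{2.4}$$

over $\tilde\gamma\in\mathcal C$. For the final path $\gamma_M$, one more round gives

$$\hat D(u_0,u_1)=\big[\ell\max\{\hat{\mathcal E}(\gamma_M),0\}\big]^{1/2}.$$

We set $\hat D(u_0,u_0)=0$.

**Arbitrary distances.** Form a graph whose vertices are the $\tilde X_i$ and, for every chart, the points $\sum_jw_j^b(v)\tilde X_j$ with $b=\tau^{1/k}$ and $v\in\Omega_1\cap\tau\mathbb Z^d$. Join $y$ and $y'$ if $\|y-y'\|\le r$. The weight of this edge is $\hat D(u(y),u(y'))$, computed in the first chart $i$ with $\|\tilde X_i-y\|\le r$. Our estimator $\hat d_{ij}$ is the least weight of a path from $\tilde X_i$ to $\tilde X_j$ with at most $\lceil2L/r\rceil$ edges.

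### 2.4. Parallel transport

Let $\mathcal P_{j,i}$ be the parallel transport from $T_{X_i}\mathcal M$ to $T_{X_j}\mathcal M$ along a minimizing geodesic, extended by zero on the normal space. In particular, $\mathcal P_{i,i}$ is the projector onto $T_{X_i}\mathcal M$.

We work in chart $i$ and use the remaining round, with $h_1=\eta^{1/(k-1)}$ and $p=\lceil h_1^{-k/s}\rceil$. For $v\in\Omega_{10}\cap\eta\mathbb Z^d$, let $\hat P(v)$ project onto the range of the median of $K$ copies of $D\hat S_{h_1}(v)$. At other $v$, use the nearest grid point. For a path $\gamma$ on $[0,1]$, put $t_l=l/\lceil1/\eta\rceil$ and

$$\hat R_\gamma(t)=\hat P(\gamma(t_l))\cdots\hat P(\gamma(t_0)),\qquad t_l\le t<t_{l+1}.$$

A geodesic transports its own velocity. We therefore choose $(\hat\gamma,\hat w)$ to minimize, to within $\eta$,

$$\operatorname*{ess\,sup}_{t\in[0,1]}|\gamma'(t)-P_E\hat R_\gamma(t)w|\tag{2.5}$$

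over $\|w\|\le r$ and $2r$-Lipschitz paths from $\hat U_i$ to $\hat U_j$. The estimator is $\hat{\mathcal P}_{j,i}=\hat R_{\hat\gamma}(1)$. If there is no such path, this estimate alone is set to zero.

### 2.5. Selection of tuning parameters

Let $N=nJ/\log^2n$, and define

$$\rho_1=\delta+h_n^{k-1}+N^{-\alpha_1},\qquad\alpha_1=\frac{k-1}{2k+d+k/s},$$

$$\rho_2=\delta+h_n^{k}+N^{-\alpha_2},\qquad\alpha_2=\frac{4(k-1)}{4k+2d-1+k/s}.$$

We take $\eta=C_*\rho_1$, $\tau=C_*\rho_2$, and $K=\lceil C_K\log n\rceil$. The constants are fixed in the following order: $\kappa_0$ small, $A$ large, $r$ small, $C_K$ large, and $C_*$ large. They depend only on the parameters $(d,k,s,L,r_0,c_0,\sigma)$ of the conditions below.

## 3. Theoretical Properties

We regard the curves as fixed; if they are random, we condition on them. The first group of conditions concerns the measurements.

**Condition A.**

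(A1) For some $s>0$, every $x\in\mathcal M$ has derivatives of orders $0,\ldots,\lceil s\rceil-1$ bounded by $L$. The last of these is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

(A2) The $T_{i,j}$ have a common unknown density $f_T\ge1/L$ on $[0,1]$, which is $L$-Lipschitz.

(A3) The pairs $(T_{i,j},\epsilon_{i,j})$ are independent, with $\mathbb E(\epsilon_{i,j}|T_{i,j})=0$ and $\mathbb E(\epsilon_{i,j}^2|T_{i,j})\le\sigma^2$.

The second group concerns the manifold and the positions of the curves.

**Condition B.**

(B1) $\mathcal M$ is compact and connected, has no boundary, and has geodesic diameter at most $L$. For an integer $k\ge2$ and each $x\in\mathcal M$, there is a $C^k$ map $\Psi_x$ from $\{w\in T_x\mathcal M:\|w\|<r_0\}$ to $(T_x\mathcal M)^\perp$ with $\Psi_x(0)=0$, $D\Psi_x(0)=0$, and derivatives up to order $k$ bounded by $L$. Its graph $\{x+w+\Psi_x(w)\}$ lies in $\mathcal M$ and contains every $y\in\mathcal M$ with $\|y-x\|<r_0$.

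(B2) For some $h_n\ge(\log n/n)^{1/d}$, we have $\#\{i:\|X_i-x\|\le b\}\ge c_0nb^d$ for all $x\in\mathcal M$ and $b\in[h_n,r_0]$.

Condition (B1) is a Hilbert space version of the model of Aamari and Levrard (2019). Suppose the curves are independent and identically distributed (i.i.d.) with a density bounded below on $\mathcal M$. Then (B2) holds for some $c_0>0$ and $h_n=C(\log n/n)^{1/d}$ with probability tending to one, by Chernoff's inequality over a net of centers and dyadic radii.

Compared with Tan, Zang and Yin (2024), we exclude a boundary and require uniform bounds on the curves and the manifold. On the other hand, we allow any $s>0$ and heteroscedastic errors, and we need no analogue of their Conditions (B3)–(B5) on tangent frames and graph paths.

**Theorem 1.** *Under Conditions A and B, there are constants $c,C>0$, depending only on $(d,k,s,L,r_0,c_0,\sigma)$, such that if $\delta+h_n\le c$, the following hold with probability at least $1-1/n$.*

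*(I) In operator norm,*

$$\max_{i,j:\ d_g(X_i,X_j)\le r}\|\hat{\mathcal P}_{j,i}-\mathcal P_{j,i}\|\le C\rho_1.$$

*(II) For all pairs,*

$$\max_{i,j}|\hat d_{ij}-d_g(X_i,X_j)|\le C\rho_2.$$

The radius $r$ in part (I) is a constant, so the two curves need not approach each other. Part (II) does not require uniqueness of geodesics. The next result shows that every term in both rates is necessary, apart from the factor $\log^2n$ in $N$.

**Theorem 2.** *Let $\sigma>0$. Let $L$ be sufficiently large and $r_0,c_0$ sufficiently small, depending on $(d,k,s)$. Suppose that $h_n\ge C_d(\log n/n)^{1/d}$ for a sufficiently large $C_d$, and that $\delta+h_n$ is sufficiently small. There is a constant $c>0$ such that, for any estimators, each of the following holds with probability at least $1/4$ under some model satisfying Conditions A and B:*

$$\text{(I)}\quad\max_i\|\hat{\mathcal P}_{i,i}-\mathcal P_{i,i}\|\ge c\{\delta+h_n^{k-1}+(nJ)^{-\alpha_1}\},$$

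$$\text{(II)}\quad\max_{i,j}|\hat d_{ij}-d_g(X_i,X_j)|\ge c\{\delta+h_n^k+(nJ)^{-\alpha_2}\}.$$

*In each part, the first term is also a lower bound for i.i.d. curves with a density bounded above and below, and so is the third term whenever it is at least the second. The errors can be taken i.i.d. $N(0,\sigma^2)$, except for the third term of (II) when $s<k/(4k-1)$.*

To see when the third term of $\rho_2$ matters, define

$$s_*=\frac{k^2}{k(4k-7)+2d(k-2)}.$$

Then $s_*=2$ for $k=2$, and $s_*<3/5$ for $k\ge3$. Direct calculation shows that $s\ge s_*$ if and only if $\alpha_2\ge k/(2k+d)$. Since $N^{-1}\le\delta^2h_n^d\le\max(\delta,h_n^k)^{(2k+d)/k}$, the theorems give the following result.

**Corollary 1.** *Assume Condition A and (B1). Let the curves be i.i.d. with a density bounded below, and let $n\to\infty$ and $J/\log n\to\infty$. The minimax statements below refer to classes with constants as in Theorem 2 and a sufficiently small lower bound on the density.*

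*(a) If $s\ge s_*$, and in particular if $s\geq2$, then*

$$\max_{i,j}|\hat d_{ij}-d_g(X_i,X_j)|=O_p\{(\log n/J)^{1/2}+(\log n/n)^{k/d}\}.$$

*When the first term is the larger one, this is the exact minimax order.*

*(b) If $s<s_*$ and $J\asymp n^{2k/d}$, the minimax rate is $(nJ)^{-\alpha_2}$ up to a logarithmic factor. It exceeds the rate in (a) by a power of $n$.*

**Remark 1** (Comparison with FPTU). For $s=2$, Corollary 1(a) improves both exponents in (1.1) for every $k\ge2$. For transport, put $e_n=\max\{J^{-2/5},n^{-1/(d+2)}\}$, which bounds the order of $h_{\rm PCA}$ from below. If $s=2$ and $k\ge3$, then $(nJ)^{-\alpha_1}\le e_n^{(4d+18)/(2d+15)}$. Hence, for i.i.d. curves, $\rho_1$ is bounded up to logarithms by a power of $e_n$ strictly greater than one.

**Remark 2** (Comparison with plug-in bounds). Supplement B also shows that no estimator of $\mathcal M$ has a worst-case Hausdorff error of smaller order than $(nJ)^{-k/(2k+d+k/s)}$. For i.i.d. curves with $J\asymp n^{2k/d}$, this exceeds $\rho_2$ by a power of $n$, for every $s$.

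## 4. Discussion

Individual curves need not be recovered accurately in order to learn the distances between them. A fixed number of coefficients locates each curve on the manifold, and the remaining coefficients can be pooled across curves. Their noise enters the distances at second order and is averaged along the geodesic, which explains why $\alpha_2>2\alpha_1$.

The results have limitations. A logarithmic gap remains in the third terms. Our lower bounds for the middle terms use deterministic configurations, so we do not claim optimality for i.i.d. curves when those terms dominate. The estimators use the regularity parameters and have not been studied numerically. Adaptation, manifolds with boundary, and observation on a common grid are not covered.

## Supplementary Material

### Supplement A. Proof of Theorem 1

The symbol $C_0$ denotes constants that do not depend on $r$, $C_K$, or $C_*$. Other constants may depend on the tuning constants, except that those in A.1 and A.2 do not depend on $C_*$. We take $\delta+h_n$ small after all constants have been fixed. This makes $n$ large and $\tau,\eta$ small.

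#### A.1. Blocks and medians

Because $\tau\ge\max(\delta,n^{-k/d})$, we have $M\le C\min\{\log n,\log(1/\delta)\}$. Hence $J/(qB)\ge c/\{\delta\log(1/\delta)\}$, and the block sizes are positive. Each bin count has mean at least $J/(Lq)$. By Chernoff's inequality, all counts exceed $J/(2Lq)$, except with probability $nq\exp\{-J/(8Lq)\}\le n^{-2}$.

We condition on bin labels for which this holds. The blocks are then independent, within and across curves. On a bin $I$, put $\omega=f_T/(q\int_If_T)$. By (2.2) and Condition A,

$$\mathbb EZ_i=\Pi_p(\omega X_i),\qquad\|\omega-1\|_\infty\le L^2\delta,\qquad\operatorname{Var}\langle Z_i,f\rangle\le\frac{C\|f\|^2}{qm}\quad(f\in H).\tag{A.1}$$

Here $1/(qm)\le C\delta^2$ for a pilot block, and $1/(qm)\le Cn/N$ for a main block. Moreover, $\dim V_p\le Cp$, and Taylor's formula gives $\|x-\Pi_px\|\le Lp^{-s}$ on $\mathcal M$.

Suppose that $K$ independent points are each within $t$ of a target with probability at least $3/4$. By Hoeffding's inequality, more than half of them are within $t$, except with probability $e^{-K/8}$. In that case, the ball defining the median has radius at most $2t$ and contains one of these points. The median is thus within $3t$ of the target. Combined with Chebyshev's inequality, this turns a root mean squared error bound into a bound of the same order for the median.

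Since $\tau,\eta\ge n^{-k/d}$, we compute at most $n^{C(d,k)}$ medians. The paths and points at which a round is evaluated depend only on the pilot blocks and earlier rounds. Thus, for large $C_K$, a conditional union bound shows that the allocation succeeds and all medians below satisfy their bounds, with probability at least $1-1/n$. In particular,

$$\|\tilde X_i-\Pi_{p_0}X_i\|\le C\delta,\qquad\|\tilde X_i-X_i\|\le r^2\qquad\text{for all }i.\tag{A.2}$$

From now on, expectations are conditional on pilot blocks satisfying (A.2).

#### A.2. Charts and weights

**Lemma 1.** *In chart $i$, there is a $C^k$ map $F:\Omega_{30}\to\mathcal M$ with $u(F(v))=v$, such that $F(u(x))=x$ whenever $x\in\mathcal M$ and $\|x-X_i\|\le25r$. Its derivatives up to order $k$ are bounded by $C_0$, and*

$$\|DF(v)w-w\|\le C_0r|w|,\qquad\|F(v)-X_i-v\|\le C_0r^2.$$

*Furthermore, $U_j=u(X_j)$ satisfies $|\hat U_j-U_j|\le C\delta$.*

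*Proof.* Let $T=T_{X_i}\mathcal M$. By (B1) and (A.2), the criterion defining $E$ is at most $C_0r^2$ at a subspace containing $\Pi_{p_0}T$, and hence also at $E$. For a unit vector $w\in T$, (B2) provides an $X_j$ within $h_n\le r^2$ of $X_i+rw/2+\Psi_{X_i}(rw/2)$. Then $\|\tilde X_j-\tilde X_i-rw/2\|\le C_0r^2$, so $\operatorname{dist}(w,E)\le C_0r$. As the dimensions agree, $\|P_E-P_T\|\le C_0r$.

On the ball of radius $40r$ in $T$, consider $w\mapsto u(X_i+w+\Psi_{X_i}(w))$. Its derivative is within $C_0r$ of a fixed isometry, and its value at zero has norm at most $r^2$. It is therefore injective, and its image contains $\Omega_{30}$. Composing its inverse with the graph parametrization gives $F$, and the inverse function theorem gives the bounds. The last claim follows from (A.2) and $E\subset V_{p_0}$. ∎

Write $\|G\|_\beta$ for the supremum over $\Omega_{12}$ of the norms of the derivatives of $G$ of orders $0,\ldots,\beta$.

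**Lemma 2.** *There is $C_1$ such that, for $C_1(h_n+\delta)\le b\le r$, the weights are defined and*

$$\sum_j|D^\beta w_j^b|\le Cb^{-\beta},\qquad\max_j|D^\beta w_j^b|\le\frac C{nb^{d+\beta}},\qquad\beta=0,1,2.\tag{A.3}$$

*If $G:\Omega_{30}\to H$ has derivatives up to order $k$ bounded by $C$, and $\|G_j-G(\hat U_j)\|\le\lambda$, then*

$$\Big\|\sum_jw_j^bG_j-G\Big\|_\beta\le C(b^k+\lambda)b^{-\beta}.\tag{A.4}$$

*Proof.* Let $z$ be the center of a cube. By (B2), at least $n_b$ curves lie within $\kappa_0b/4$ of $F(z)$. By Lemma 1, their estimated coordinates are defined and lie in the cube.

After multiplication by $\kappa_0^d/n_b$, the matrix inverted in $w_j^b$ is an average of Riemann sums of mesh $\kappa_0$ for the positive definite matrix $\int\mathbf m\mathbf m^T\mathcal K$. For small $\kappa_0$, its inverse is therefore bounded, and its derivatives of order $\beta$ are $O(b^{-\beta})$. At most $Cnb^d$ retained points lie within $b$ of $v$. This proves (A.3).

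The weights reproduce polynomials of degree less than $k$. To obtain (A.4) at a given point, subtract the Taylor polynomial of $G$ of degree $k-1$ at that point and apply (A.3). When $\beta=k=2$, also use the boundedness of $D^2G$. ∎

For large $C_*$, Lemma 2 covers every bandwidth in Section 2. Put $\bar F=\Pi_pF$. If $p\ge b^{-k/s}$ and $b\le r$, then

$$\|F-\bar F\|_1\le Cb^{k-1}.\tag{A.5}$$

Indeed, $F-\bar F=O(b^k)$, and its $k$th derivative is bounded. Its Taylor polynomial of degree $k-1$ is thus $O(b^k)$ on any segment of length $b$, so the linear coefficient is $O(b^{k-1})$.

#### A.3. The energy estimator

**Lemma 3.** *For every fixed admissible path $\gamma$, $\mathbb E\{\tilde{\mathcal E}(\gamma)-\mathcal E(\gamma)\}^2\le C\tau^2$.*

*Proof.* Put $S_b=\mathbb E\hat S_b$, $\Delta_l=\mathbb E\hat\Delta_l$, and $\xi_b=\hat S_b-S_b$. Every bandwidth in (2.3) satisfies $b^2\ge\tau\ge\delta$. By (A.1) and Lemma 1, $\mathbb EZ_j=\bar F(\hat U_j)+O(\delta)$. Hence (A.4) gives

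$$\|S_b-\bar F\|_\beta\le C(b^k+\delta)b^{-\beta},\qquad\|S_b\|_2\le C,\qquad\|\Delta_l\|_2\le C(a_l^{k-2}+\delta a_l^{-2}).$$

It follows that $\sum_l\|\Delta_l\|_2\le C$: the sums are geometric if $k\ge3$, and there is one term if $k=2$.

*Bias.* Integration by parts gives $|[G_1,G_2]|\le C\|G_1\|_2\|G_2\|_0$. By independence and $\sum_l\Delta_l=S_h$,

$$\mathbb E\tilde{\mathcal E}=[\bar F,\bar F]-[S_h-\bar F,S_h-\bar F]+2\sum_l[\Delta_l,S_{b_l}-\bar F].$$

By orthogonality and (A.5), $\mathcal E-[\bar F,\bar F]=[F-\bar F,F-\bar F]\le Ch^{2k-2}=C\tau$. The second bracket is at most $C(h^{k-1}+\delta/h)^2\le C\tau$. Since $b_l^k+\delta\le2^{-lk}h^k+2\tau$, the last sum is bounded in absolute value by

$$C\tau+C\sum_l2^{-lk}h^k\{2^{l(k-2)}h^{k-2}+\delta h^{-2}\}\le C\tau.$$

*A variance inequality.* Let $G$ be a deterministic $C^2$ map and $f=G\circ\gamma$. Then $[G,\xi_b]=\sum_j\langle z_j,Z_j-\mathbb EZ_j\rangle$, where

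$$z_j=f'w_j^b(\gamma)\Big|_0^\ell-\int_0^\ell f''w_j^b(\gamma)\,dt.$$

An admissible path spends time at most $4b$ in a ball of radius $b$. Thus $\int|w_j^b(\gamma)|\le Cb/(nb^d)$, and the Cauchy–Schwarz inequality gives

$$\Big\|\int f''w_j^b(\gamma)\Big\|^2\le\frac{Cb}{nb^d}\int\|f''\|^2|w_j^b(\gamma)|.$$

Summing over $j$, and using (A.1) and (A.3), we obtain

$$\mathbb E[G,\xi_b]^2\le\frac C{Nb^d}\Big\{\|f'(0)\|^2+\|f'(\ell)\|^2+b\int_0^\ell\|f''\|^2\Big\}.\tag{A.6}$$

*Terms linear in the noise.* For $b\ge h_n$, we have $1/(Nb^d)\le\delta^2$. The terms of (2.3) that contain only $\xi^\dagger$ therefore have total root mean square at most $C\delta(1+\sum_l\|\Delta_l\|_2)\le C\delta$. Since $\|S_b\|_2\le C$, those that contain only $\xi$ have total root mean square at most $C\sum_l(Na_l^d)^{-1/2}\le C\delta$.

*Terms bilinear in the noise.* By (A.1) and (A.3), $\mathbb E\|D^\beta\xi_a(v)\|^2\le Cp/(Na^{d+2\beta})$. Apply (A.6) to $\xi^\dagger_{b_l}$, conditionally on the first block. Since $a_lb_l\ge h^2$ and $b_l\le h$,

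$$\mathbb E[\hat\Delta_l-\Delta_l,\xi_{b_l}^\dagger]^2\le\frac{Cp\,(a_l^{-2}+b_la_l^{-4})}{N^2(a_lb_l)^d}\le\frac{C4^{-l}p}{N^2h^{2d+3}}.$$

The bound with $l=0$ also holds for $[\xi_h,\xi_h^\dagger]$. Finally, $\tau\ge N^{-\alpha_2}$ means that $N^{-2}\le h^{4k+2d-1+k/s}$. Therefore $p/(N^2h^{2d+3})\le Ch^{4k-4}=C\tau^2$. Summing the root mean squares completes the proof. ∎

#### A.4. Proof of part (II)

Fix $u_0,u_1$ as in Section 2.3. The distance $D=d_g(F(u_0),F(u_1))$ lies in $[\ell,2\ell]$, so a minimizing geodesic stays in the chart. Write it as $F\circ\gamma_*$, with constant speed on $[0,\ell]$, so that $\mathcal E(\gamma_*)=D^2/\ell$.

The metric $g=DF^*DF$ is $C^1$. Hence $\gamma_*$ is $C^2$ and solves the geodesic equation $DF(\gamma_*)^*(F\circ\gamma_*)''=0$. This bounds $|\gamma_*''|$ by a constant independent of $r$, which we take as $A$. Thus $\gamma_*\in\mathcal C$. If $Ar\le1/2$ and $\zeta\le r$, every path whose energy we estimate is admissible. By Lemma 3 and A.1, all these estimates have error $O(\tau)$.

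For an admissible $\gamma$ and a perturbation $\phi$, put $V=F(\gamma+\phi)-F(\gamma)$. Then

$$\mathcal E(\gamma+\phi)-\mathcal E(\gamma)=\int\|V'\|^2+2\langle(F\circ\gamma)',V\rangle\Big|_0^\ell-2\int\langle(F\circ\gamma)'',V\rangle.\tag{A.7}$$

By Lemma 1,

$$\|V-DF(\gamma)\phi\|\le C_0|\phi|^2,\qquad\|V'-\phi'\|\le C_0(r|\phi'|+|\phi|).$$

Define the Lipschitz function

$$W_\gamma(t)=2g(\gamma(0))\gamma'(0)+2\int_0^tDF(\gamma)^*(F\circ\gamma)''.$$

Applying (A.7) on $[0,t]$ with a constant $\phi=z$ gives

$$\mathcal E(\gamma|_{[0,t]}+z)-\mathcal E(\gamma|_{[0,t]})=\{2g(\gamma(t))\gamma'(t)-W_\gamma(t)\}^Tz+O(|z|^2).$$

Because $g$ is Lipschitz, we also have $\hat g=g+O(\zeta+\tau/\zeta)$. Consequently,

$$\sup_t|\hat W(t)-W_\gamma(t)|\le C\tau^{1/2}.\tag{A.8}$$

Now let $\gamma,\gamma+\phi\in\mathcal C$, and write $|\phi|_*^2=\int|\phi'|^2$. The boundary term in (A.7) vanishes, and $\int|\phi|^2\le r^2|\phi|_*^2$. For small $r$, it follows that

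$$\Big|\mathcal E(\gamma+\phi)-\mathcal E(\gamma)-\int W_\gamma^T\phi'-|\phi|_*^2\Big|\le C_0r|\phi|_*^2\le\frac{|\phi|_*^2}{32}.\tag{A.9}$$

The function $W_{\gamma_*}$ is constant. Hence the excess energy $e(\gamma)=\mathcal E(\gamma)-\mathcal E(\gamma_*)$ satisfies $e(\gamma)\ge|\gamma-\gamma_*|_*^2/2$ on $\mathcal C$. Moreover, (A.8) and (A.9) give

$$|\mathcal E(\tilde\gamma)-\mathcal E(\gamma)-\hat Q(\tilde\gamma)|\le|\tilde\gamma-\gamma|_*^2/16+C\tau,\qquad\tilde\gamma\in\mathcal C.$$

Let $\gamma_+$ minimize (2.4). From $\hat Q(\gamma_+)\le\hat Q(\gamma_*)$, we get

$$e(\gamma_+)\le\frac{|\gamma_+-\gamma|_*^2+|\gamma_*-\gamma|_*^2}{16}+C\tau\le\frac{4e(\gamma_+)+6e(\gamma)}{16}+C\tau.$$

Thus $e(\gamma_+)\le e(\gamma)/2+C\tau$. The initial excess is bounded, so $e(\gamma_M)\le C\tau$. We conclude that $|\hat D^2-D^2|\le C\ell\tau$. Since $D\ge\ell$,

$$|\hat D(u_0,u_1)-d_g(F(u_0),F(u_1))|\le C\tau.\tag{A.10}$$

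It remains to combine the short distances. Associate each vertex $y$ with a point $x_y\in\mathcal M$, namely $X_i$ or $F(v)$, according to its definition. By (A.2) and (A.4), $\|y-\Pi_{p_0}x_y\|\le C\tau$. By (B2), each $y$ is therefore within $r$ of some $\tilde X_i$.

In the chart used for an edge $(y,y')$, both $x_y$ and $x_{y'}$ lie within $3r$ of $X_i$. Their coordinates are within $C\tau$ of $u(y)$ and $u(y')$. By (A.10), the weight of the edge is $d_g(x_y,x_{y'})+O(\tau)$. As the number of edges in a path is bounded, the triangle inequality gives $\hat d_{ij}\ge d_g(X_i,X_j)-C\tau$.

Conversely, (B2) and Lemma 1 show that the $x_y$ form a $C\tau$-net of $(\mathcal M,d_g)$. Cut a minimizing geodesic from $X_i$ to $X_j$ into $\lceil2L/r\rceil$ arcs of length at most $r/2$, and replace each interior endpoint with a nearest $x_y$. Consecutive vertices are within $r/2+C\tau\le r$ of each other. They form a path of weight at most $d_g(X_i,X_j)+C\tau$. ∎

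#### A.5. Proof of part (I)

*Tangent spaces.* Let $P(v)$ project onto the range of $DF(v)$; this map is $C_0$-Lipschitz. If $|\hat U_j-v|\le h_1$, then

$$X_j=F(\hat U_j)+DF(v)(U_j-\hat U_j)+O(h_1\delta).$$

By Lemma 2,

$$\sum_jX_jDw_j^{h_1}(v)=DF(v)(I+\Gamma)+O(h_1^{k-1}+\delta),\qquad\Gamma=\sum_j(U_j-\hat U_j)Dw_j^{h_1}(v).$$

Here $\|\Gamma\|\le C\delta/h_1$, with $C$ independent of $C_*$. Since $h_1\ge C_*\delta$, we can ensure that $\|\Gamma\|\le1/2$. By (A.1) and (A.5),

$$\mathbb ED\hat S_{h_1}(v)=DF(v)(I+\Gamma)+O(\eta).$$

Because $\eta\ge N^{-\alpha_1}$, the variance is at most $Cp/(Nh_1^{d+2})\le C\eta^2$. The operator $DF(v)(I+\Gamma)$ has the same range as $DF(v)$, and its smallest singular value is at least $1/2$. Taking medians therefore gives

$$\sup_{v\in\Omega_9}\|\hat P(v)-P(v)\|\le C\eta.\tag{A.11}$$

*Products of projectors.* Let $Q_l$ and $\tilde Q_l$, $0\le l\le m$, be orthogonal projectors with $\|Q_l-\tilde Q_l\|\le\lambda$. Then

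$$\|Q_m\cdots Q_0-\tilde Q_m\cdots\tilde Q_0\|\le\lambda\Big\{2+\sum_{l<m}\big(\|Q_{l+1}-Q_l\|+\|\tilde Q_{l+1}-\tilde Q_l\|\big)\Big\}.\tag{A.12}$$

To see this, telescope the difference. The two end terms have norm at most $\lambda$. Every other term contains the factor

$$Q_{l+1}(Q_l-\tilde Q_l)\tilde Q_{l-1}=Q_{l+1}\{Q_l(I-\tilde Q_l)-(I-Q_l)\tilde Q_l\}\tilde Q_{l-1}.$$

By idempotence, its norm is at most $\lambda(\|\tilde Q_l-\tilde Q_{l-1}\|+\|Q_{l+1}-Q_l\|)$.

For a $2r$-Lipschitz path $\gamma:[0,1]\to\Omega_9$, put $P_t=P(\gamma(t))$. Parallel transport along $F\circ\gamma$ is the solution of $R_\gamma'=P_t'R_\gamma$ with $R_\gamma(0)=P_0$. It satisfies $P_tR_\gamma(t)=R_\gamma(t)$ and $P_tR_\gamma'(t)=0$. Thus

$$R_\gamma(t+a)-P_{t+a}R_\gamma(t)=\int_t^{t+a}(P_{t+a}-P_v)R_\gamma'(v)\,dv=O(a^2),$$

and products of the true projectors with mesh $a$ approximate $R_\gamma$ to within $O(a)$. Apply (A.12) first with (A.11), and then to two such paths with mesh tending to zero. Uniformly in $t$, we obtain

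$$\|\hat R_\gamma(t)-R_\gamma(t)\|\le C\eta,\qquad\|R_\gamma(t)-R_{\tilde\gamma}(t)\|\le C_0\sup|\gamma-\tilde\gamma|.\tag{A.13}$$

*The selected path.* Let $F\circ\gamma_*$ be a minimizing geodesic from $X_i$ to $X_j$, parametrized on $[0,1]$, with initial velocity $w_*$. Then $\|w_*\|\le r$ and $\gamma_*'=P_ER_{\gamma_*}w_*$. Adding an affine function of size $O(\delta)$ makes $\gamma_*$ a candidate in (2.5). By (A.13), the selected value of (2.5) is therefore $O(\eta)$.

Put $\lambda=\sup|\hat\gamma-\gamma_*|$ and $z=P(\gamma_*(0))(\hat w-w_*)$. We have $\|P_ER_{\gamma_*}(t)z-z\|\le C_0r\|z\|$. Together with (A.13), this gives, for almost every $t$,

$$\|\hat\gamma'(t)-\gamma_*'(t)-z\|\le C_0r(\|z\|+\lambda)+C\eta.$$

The endpoints of the two paths differ by $O(\delta)$. Integrating first over $[0,1]$ and then over $[0,t]$ yields $\|z\|+\lambda\le C_0r(\|z\|+\lambda)+C\eta$. For small $r$, we get $\lambda\le C\eta$. By (A.13), $\|\hat R_{\hat\gamma}(1)-R_{\gamma_*}(1)\|\le C\eta$, as required. ∎

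### Supplement B. Proof of Theorem 2

We use three facts from Tsybakov (2009, Chap. 2), where KL denotes the Kullback–Leibler divergence.

1. The two error probabilities of any test sum to at least $\max\{e^{-\rm KL}/2,\ 1-({\rm KL}/2)^{1/2}\}$.
2. Among $m$ laws with pairwise divergences at most $\Delta$, the average probability of misidentification is at least $1-(\Delta+\log2)/\log m$.
3. For $p\ge8$, the set $\{-1,1\}^p$ contains at least $2^{p/8}$ vectors with pairwise Hamming distances at least $p/8$.

It suffices to treat the three terms separately, and to treat the third only when it is at least the second. Take $f_T=1$ and, unless stated otherwise, $N(0,\sigma^2)$ errors. Let $\mathbb S$ be the unit sphere in the span of $d+1$ smooth orthonormal functions supported in $[0,1/2]$, and identify this span with $\mathbb R^{d+1}$.

All our manifolds have the form $\Phi(\mathbb S)$, with $X_i=\Phi(x_i)$. For a small constant $\kappa$, the map $\Phi$ will be within $C\kappa$ of the inclusion in $C^k(\mathbb S,H)$, and each $\Phi(x)-x$ will have $s$-Hölder norm at most $C\kappa$. Then (A1) holds, and (B1) follows from the inverse function theorem.

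Except in B.2, the $x_i$ are i.i.d. uniform on $\mathbb S$, so the $X_i$ have a density bounded above and below. Let $\mathcal G$ be the event that every ball in $\mathbb S$ of radius $b\in[h_n/4,1]$ contains at least $cnb^d$ of the $x_i$. For a suitable $c=c(d)$, its probability tends to one, and it implies (B2). Each random construction below gives an average failure probability of at least $1/3-o(1)$. Hence some manifold and some fixed configuration in $\mathcal G$ have failure probability at least $1/4$.

#### B.1. The first terms

Take $\mathcal M=\mathbb S$. When $1\le d_g(x_1,x_2)\le2$, move $x_1$ a distance $\kappa\delta$ away from $x_2$ along their great circle. This changes the distance by $\kappa\delta$ and the tangent projector by $\sin(\kappa\delta)$. The divergence between the two laws of the data is at most $J\kappa^2\delta^2/(2\sigma^2)\le(\log n)/2$, and the move distorts the uniform measure by a bounded factor.

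By fact 1, any estimator of either quantity based on these two curves errs by at least $\kappa\delta/4$ with average probability at least $cn^{-1/2}$. The pairs $(x_{2l-1},x_{2l})$, together with their data, are independent, so the posterior distribution factorizes. The probability of avoiding such an error on every pair is thus at most $(1-cn^{-1/2})^{\lfloor n/2\rfloor}$, which tends to zero.

#### B.2. The second terms

Following the idea of Arias-Castro and Chau (2020), we pass two manifolds through the same points. Let $\vartheta(x)$ be the angle from the north pole, and let $b=h_n/4$. Start from a configuration in $\mathcal G$. Moving each point by at most $b$, place one at each pole and all the others on the parallels $\vartheta\in b\mathbb Z$. Condition (B2) still holds for small $c_0$.

Take a smooth $\chi\ge0$ that is supported in $(0,\pi)$ and equals one on $[1,2]$. Define $\Phi(x)=\varrho(\vartheta(x))x$, where

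$$\varrho(\vartheta)=1+\kappa b^k\chi(\vartheta)\{1-\cos(2\pi\vartheta/b)+\sin(2\pi\vartheta/b)\}.$$

This map fixes every sample point, so the data have the same law under $\mathbb S$ and $\Phi(\mathbb S)$. At a sample point with $\vartheta\in[1,2]$, we have $\varrho'=2\pi\kappa b^{k-1}$, and the tangent projectors differ by at least $cb^{k-1}$. On $\Phi(\mathbb S)$, every path between the poles has length at least $\int_0^\pi\varrho\ge\pi+\kappa b^k/2$, whereas their distance on $\mathbb S$ is $\pi$. Both lower bounds follow.

#### B.3. The third terms

For a small $h$, let $p=\lceil h^{-k/s}\rceil$. Let $\mathcal Z$ be a maximal $h$-separated subset of $\mathbb S$ containing $e_{d+1}$. Take a smooth $\chi_0$ on $\mathbb R^{d+1}$ that equals one on the unit ball and is supported in the ball of radius two. For $\lambda=(z,a)\in\mathcal Z\times\{1,\ldots,d+1\}$, put

$$\psi_\lambda(x)=y_a\chi_0(y),\qquad y=(x-z)/h.$$

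Color the indices $\lambda$ with a number of colors depending only on $d$, so that distinct indices of one color have disjoint supports. Divide $[1/2,1]$ into equal intervals, $p$ for each color. Inside interval $l$, place a rescaled copy $\varphi_l$ of a fixed smooth bump, with $\|\varphi_l\|=1$. For $\nu=(\lambda,l)$ with matching colors, define

$$g_\nu(x,t)=\kappa h^kp^{-1/2}\psi_\lambda(x)\varphi_l(t),\qquad f_\theta(x)=\sum_\nu\theta_\nu g_\nu(x,\cdot),\qquad\Phi_\theta(x)=x+f_\theta(x),$$

where $\theta_\nu\in\{-1,0,1\}$.

The $g_\nu$ have disjoint supports and are bounded by $C\kappa h^k$. The $C^k(\mathbb S,H)$ norm of $f_\theta$ is at most $C\kappa$, and the Hölder norm of $f_\theta(x)$ is at most $C\kappa h^kp^s\le C\kappa$. The values of $f_\theta$ are orthogonal to the span of $\mathbb S$. We reveal the $x_i$ to the estimator, which can only reduce the minimax risk.

*Tangent spaces.* Take $h=(nJ)^{-1/(2k+d+k/s)}$. Use only $\lambda=(e_{d+1},1)$, and let its $p$ signs range over the set in fact 3. The pairwise divergences are at most $C\kappa^2nJh^{2k+d}\le C\kappa^2p$. By fact 2, the signs are misidentified with probability at least $1/2$ when $\kappa$ and $h$ are small.

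We may assume that $h\ge h_n$. On $\mathcal G$, some $x_i$ is then within $h$ of $e_{d+1}$. The tangent space at $X_i$ is the graph of

$$Df_\theta(x_i):w\mapsto\kappa h^{k-1}w_1p^{-1/2}\sum_l\theta_l\varphi_l,\qquad w\in T_{x_i}\mathbb S.$$

There is a unit tangent vector with $w_1\ge1/2$, so distinct sign vectors give projectors at distance at least $ch^{k-1}$. This proves (I).

The maps $f_\theta$ are 1-Lipschitz, and any two of them differ by at least $ch^k$ at a point where $\psi_\lambda\ge1/2$. Their graphs are therefore separated by $ch^k$ in Hausdorff distance. This proves the lower bound in Remark 2, and does not use $h\ge h_n$.

*Distances.* Take $h=(nJ)^{-2/(4k+2d-1+k/s)}$, so that $h^{2k-2}=(nJ)^{-\alpha_2}$. We may assume that $h^{2k-2}\ge h_n^k$, which implies $h\ge h_n$. Fix a great-circle arc of length one. Let $\mathcal I$ be the set of $\nu$ whose center $z$ is within $6h$ of the arc, so that $\#\mathcal I\le Cp/h$.

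Set $\theta_\nu=1$ outside $\mathcal I$. On $\mathcal I$, let $\theta_\nu=0$ under $H_0$, and let the $\theta_\nu$ be independent uniform signs under $H_1$. Such mixtures are standard in signal detection (Ingster and Suslina (2003)).

On $\mathcal G$, choose $x_i$ and $x_j$ within $h$ of the two ends of the arc. Their spherical distance $D_0$ is known and is at least $1/2$. The great-circle arc between them stays within $3h$ of the fixed arc. Under $H_0$, the map $f_\theta$ vanishes there, so $d_g(X_i,X_j)\le D_0$. Under $H_1$, for every $x\in\mathbb S$ and every tangent vector $w$,

$$\|Df_\theta(x)w\|^2=\kappa^2h^{2k}\sum_\lambda\{D\psi_\lambda(x)w\}^2\ge\kappa^2h^{2k-2}|w|^2,$$

because $x$ is within $h$ of a point of $\mathcal Z$. Thus $d_g(X_i,X_j)\ge(1+\kappa^2h^{2k-2})^{1/2}D_0$. The distances under the two hypotheses are separated by $ch^{2k-2}$. By fact 1, it remains to show that ${\rm KL}(H_1,H_0)\le C\kappa^4$.

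Let $n_\nu$ count the design points $o=(x_i,T_{i,j})$ in the support of $g_\nu$, and put $\mu=nJh^d/p$. Since $nh^d\ge1$,

$$\mathbb En_\nu\le C\mu,\qquad\mathbb En_\nu(n_\nu-1)\le C(n^2h^{2d}+nh^d)J^2/p^2\le C\mu^2.$$

Given the design, the likelihood ratio factorizes over $\nu\in\mathcal I$. The divergence contributed by a factor is at most the logarithm of its second moment under $H_0$. Put $v_o=g_\nu(o)^2/\sigma^2\le C\kappa^2h^{2k}$. For Gaussian errors, this second moment is $\cosh(\sum_ov_o)$. Since $\log\cosh t\le t^2/2$,

$${\rm KL}(H_1,H_0)\le C\kappa^4h^{4k}\frac ph(\mu^2+\mu)\le C\kappa^4\{1+h^{(4k-1-k/s)/2}\}.$$

This suffices when $s\ge k/(4k-1)$.

For smaller $s$, let $Y_{i,j}$ equal its mean under $H_0$ plus $\sigma$ times a random sign with conditional mean $\sigma^{-1}\sum_{\nu\in\mathcal I}\theta_\nu g_\nu(x_i,T_{i,j})$. Then (2.1) and (A3) hold. The second moment of a factor becomes

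$$\frac12\Big\{\prod_o(1+v_o)+\prod_o(1-v_o)\Big\}\le\prod_{o<o'}(1+v_ov_{o'}).$$

The inequality holds because the left side is the sum of $\prod_{o\in S}v_o$ over sets $S$ of even size, and each such product appears in the expansion of the right side. The logarithm is at most $C\kappa^4h^{4k}n_\nu(n_\nu-1)$. Hence ${\rm KL}(H_1,H_0)\le C\kappa^4h^{4k}(p/h)\mu^2\le C\kappa^4$, which proves (II). ∎
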